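# Nearly 1/T Convergence in Nonsmooth Convex-Concave Games with Many Low-Dimensional Players

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Games whose Ky Fan (Nikaidô-Isoda) function is convex-concave form a subclass of the monotone games. We ask whether they are easier to solve. Suppose that this function is convex-concave on the product of the strategy sets, that marginal costs are bounded, and that each strategy has dimension at most $d$. Then $T$ rounds of play produce a profile that obeys a given convex coupling constraint and has normalized equilibrium gap $O(d\log^2T/T)$. The constant is absolute: it involves no smoothness, no bound on how players affect one another, and not the number of players. Here each player observes his own cost curve. If he observes costs and marginal costs at only $2d+1$ points per round, $d^2$ replaces $d$.

For scalar strategies the rate is optimal among deterministic methods up to the factor $\log^2T$, whereas large monotone games with the same bound on marginal costs admit no rate better than $T^{-1/2}$. The speed-up comes from a regularity theorem: in a convex-concave game, marginal costs are nearly Lipschitz, up to curvature that each player can detect alone.

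*Key words:* Convex-concave games, normalized equilibrium, joint constraints, Nikaidô-Isoda function, nonsmooth costs, exponential weights, oracle complexity.

*Math. Subj. Classification:* 90C25, 90C60, 91A10.

## 1. INTRODUCTION

Consider a finite set $I$ of players. Player $i$ minimizes a cost $L_i(x_i,x_{-i})$, convex in his own strategy, and the profile $x$ must lie in a convex set $X$. Rosen [18] computed normalized equilibria of such games under a strict monotonicity condition on marginal costs. Flåm and Ruszczyński [7] allowed nonsmooth costs and assumed instead that the Ky Fan function

$$L(x,y):=\sum_{i\in I}r_i\,[L_i(x)-L_i(y_i,x_{-i})] \tag{1}$$

is convex in $x$ for suitable weights $r_i>0$. They called these games *convex-concave* and proved convergence, without rates, of two partial regularization methods. Their Lemma 1 implies that convex-concave games are monotone. This raises the question studied here: *does the stronger assumption make nonsmooth games quicker to solve?*

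The known rates do not suggest so. With bounded marginal costs, no-regret play gives a gap of order $T^{-1/2}$ after $T$ rounds, by the argument of Even-Dar, Mansour and Nadav [5]. With Lipschitz gradients, Goktas and Greenwald [8] obtain order $1/T$. Monotone variational inequalities have the same two rates [15].

To our knowledge, all rates near $1/T$ in this setting involve a Lipschitz constant for the interaction. Boţ, Csetnek and Sedlmayer [3] treat minimax problems that are smooth in one of the two variables. Fast learning dynamics concern smooth games [6] or finite ones [1], [12], [20]. Closest to our aim, Latafat, Tatarenko and Bemporad [11] obtain a last-iterate rate $o(1/T)$ for a regularized gap, in a class that includes differentiable convex-concave games. Their bound is free of the curvature of own costs. It does depend on the Lipschitz constant of marginal costs with respect to the rivals' strategies.

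We show that, for averaged play, no such constant is needed. Let marginal costs be bounded, let $L$ be convex-concave on the product of the strategy sets, and let each strategy have dimension at most $d$. Then the rate $d\log^2T/T$ is attained uniformly in the number of players and in $X$. For scalar strategies and arbitrarily many players, this separates convex-concave games from monotone ones, where $T^{-1/2}$ cannot be improved.

The reason is that a monotone game may have kinks that only a joint move of many players reveals. In a convex-concave game, every failure of smoothness is accounted for by curvature in the players' own cost curves. A player who keeps a distribution over his strategies, but plays its mean, gains from that curvature through Jensen's inequality. The gain pays for the missing smoothness.

Throughout, we count rounds of access to the costs. Means, covariances and prices are assumed to be computed exactly, and no attempt is made to get small constants.

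Section 2 fixes the setting, and Section 3 proves the regularity theorem. Section 4 states two algorithms, which Section 5 analyzes. Section 6 gives examples and lower bounds.

## 2. PRELIMINARIES

Player $i$ chooses from a compact convex set $X_i\subset\mathbb R^{d_i}$ with nonempty interior, where $1\le d_i\le d$. Costs are finite on $Z:=\prod_iX_i$. The feasible set $X\subseteq Z$ is closed and convex, and it meets the interior of $Z$. (The last condition can be arranged by replacing each $X_i$ with the projection of $X$, viewed in its affine hull, and discarding players who have no choice.) The weights sum to one, and we write

$$r(S):=\sum_{i\in S}r_i,\qquad \langle g,h\rangle:=\sum_{i\in I}r_i\,g_i\cdot h_i .$$

Our **standing assumption** is that marginal costs are bounded. For every $x\in Z$, the *cost curve* $L_i(\cdot,x_{-i})$ is convex on $X_i$ and has a subgradient $M_i(x)$ at $x_i$ such that

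$$|M_i(x)\cdot(y_i-y_i')|\le1\quad\text{for all }y_i,y_i'\in X_i. \tag{2}$$

We fix such a selection $M=(M_i)$. Each cost curve is then continuous and varies by at most $1$. The bound $1$ is only a normalization. If $L_i$ is $G_i$-Lipschitz in $x_i$, divide $L_i$ by $G_i\operatorname{diam}X_i$, multiply $r_i$ by the same number, and rescale the weights.

The game is *convex-concave* if $L(\cdot,y)$ is convex on $Z$ for each $y\in Z$. Note that this is required on the product $Z$, not merely near $X$. The game is *monotone* if $\langle M(x)-M(y),x-y\rangle\ge0$ on $Z$. Accuracy at $x\in X$ is measured by

$$V(x):=\max_{y\in X}L(x,y)\qquad\text{or}\qquad W(x):=\sup_{y\in X}\langle M(y),x-y\rangle .$$

The *gap* $V$ is nonnegative and vanishes exactly at the normalized equilibria. The *weak gap* $W$ is the usual measure for monotone problems. Our first lemma is the part of [7, Lemma 1] that we need.

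**Lemma 1.** (Monotonicity) *In a convex-concave game,*

$$\langle M(y),x-y\rangle\le L(x,y)\le\langle M(x),x-y\rangle\quad\text{for all }x,y\in Z.$$

*In particular, the game is monotone and $W\le V$.*

**Proof.** The second inequality is the subgradient inequality. For the first, let $z=y+\alpha(x-y)$ with $0<\alpha<1$. Then

$$0=L(z,z)\le\alpha L(x,z)+(1-\alpha)L(y,z)\le\alpha L(x,z)-\alpha(1-\alpha)\langle M(y),x-y\rangle .$$

Divide by $\alpha$ and let $\alpha\downarrow0$. $\square$

We also need some standard estimates for log-concave densities. Write $\bar\mu$ for the mean of a density $\mu$. The Hellinger distance $H$ is given by $H^2(\mu,\nu):=\int(\sqrt\mu-\sqrt\nu)^2$.

**Lemma 2.** (Log-concave densities) *Let $\mu,\nu$ be log-concave probability densities on $X_i$, and let $\Sigma$ be the covariance matrix of $\mu$. Let $b:X_i\to[0,2]$ be continuous and convex.*

(a) *If $4\|\Sigma^{-1/2}u\|_2\le1$, then $\bar\mu+u\in X_i$ and $b(\bar\mu+u)\le2\int b\mu$.*

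(b) $\min\{1,\,4\|\Sigma^{-1/2}(\bar\nu-\bar\mu)\|_2\}\le60\,H(\mu,\nu)$.

(c) $|\int b\mu-\int b\nu|\le\frac14\int b\mu+10\,H^2(\mu,\nu)$.

**Proof.** Marginals of log-concave densities are log-concave, and a log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$; see [13, Section 5]. Hence a nonconstant affine function $f$, with standard deviation $\sigma$ under $\mu$, satisfies

$$\int|f|\mu\ge\int_0^{\sigma/2}\Big(1-\frac{2s}\sigma\Big)ds=\frac\sigma4,\qquad\text{and so}\qquad\Big(\int f^2\mu\Big)^{1/2}\le5\int|f|\mu. \tag{3}$$

The same holds for $\nu$.

(a) The set $B:=\{y\in X_i:b(y)\le2\int b\mu\}$ is closed and convex. Given $a\ne0$, let $f(y)$ be $a\cdot y$ minus its median under $\mu$. Then $(1+\operatorname{sign}f)\mu$ is a probability density, and its mean $z$ lies in $B$ by Jensen's inequality. Moreover,
$$a\cdot(z-\bar\mu)=\int|f|\mu\ge\tfrac14\|\Sigma^{1/2}a\|_2.$$
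So the support function of $B-\bar\mu$ dominates that of the ellipsoid in (a).

(b) We may assume $H\le1/15$. By the Cauchy-Schwarz inequality,

$$\Big|\int g\mu-\int g\nu\Big|\le H\Big[\Big(\int g^2\mu\Big)^{1/2}+\Big(\int g^2\nu\Big)^{1/2}\Big].$$

Let $f(y)=a\cdot(y-\bar\mu)$. Taking $g=|f|$ and using (3) gives $\int|f|\nu\le2\int|f|\mu$. Taking $g=f$ then gives
$$|a\cdot(\bar\nu-\bar\mu)|\le15H\int|f|\mu\le15H\|\Sigma^{1/2}a\|_2$$
for every $a$, which proves (b).

(c) With $\delta=|\sqrt\mu-\sqrt\nu|$ we have $|\mu-\nu|\le2\sqrt\mu\,\delta+\delta^2\le\mu/4+5\delta^2$. Multiply by $b$ and integrate. $\square$

## 3. REGULARITY OF MARGINAL COSTS

Fix $x\in Z$. Give each player any norm $\|\cdot\|_i$ whose unit ball, centered at $x_i$, lies in $X_i$. The excess of his cost curve over its tangent is

$$b_i(y_i):=L_i(y_i,x_{-i})-L_i(x)-M_i(x)\cdot(y_i-x_i)\in[0,2].$$

Define the *private curvature* at $x$ by

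$$\kappa:=\sum_{i\in I}r_i\max_{\|u\|_i\le1}b_i(x_i+u).$$

This number involves unilateral moves only. Our first main result says that it controls the effect of joint moves.

**Theorem 1.** (Smoothness up to private curvature) *There is an absolute constant $C_0$ such that, in every convex-concave game satisfying (2), and for all $x',x''\in Z$,*

$$|\langle M(x')-M(x),\,x''-x\rangle|\le\frac\kappa8+C_0\,\Delta\log\frac e\Delta,$$

*where $\Delta:=\sum_ir_i\min\{1,\ \|x_i'-x_i\|_i^2+\|x_i''-x_i\|_i^2\}$. The last term is read as $0$ when $\Delta=0$.*

Monotonicity alone does not suffice. Take $n$ equally weighted players on $[-1,1]$, with $L_i(x)=\frac12|\sum_jx_j|$ and $\|u\|_i=2|u|$. Let $x_i=-\tau$ and $x_i'=x_i''=\tau$, where $1/n\le\tau\le1/8$. Then $\kappa=0$ and $\Delta=32\tau^2$, but the left side equals $2\tau$.

The proof first treats moves in which all movers go about equally far. It then splits a general move by size, as in interpolation from restricted-type estimates [19].

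**Proof.** Assume $\Delta>0$. For a move $h=(h_i)$, let $\operatorname{supp}h:=\{i:h_i\ne0\}$, and let $h_S$ agree with $h$ on $S$ and vanish elsewhere. Put

$$|h|:=\max_i\|h_i\|_i,\qquad q(h):=|h|^2\,r(\operatorname{supp}h).$$

For $h,v\in Z-x$ define $D(h):=M(x+h)-M(x)$ and

$$\Phi(h,v):=L(x+h,x+v)-\langle M(x),h-v\rangle=\sum_ir_i\,\varphi_i(h,v_i),$$

where
$$\varphi_i(h,v_i):=L_i(x+h)-L_i(x_i+v_i,x_{-i}+h_{-i})-M_i(x)\cdot(h_i-v_i).$$
Then $\Phi$ is convex in $h$, and $D$ is monotone by Lemma 1. The subgradient inequality gives

$$\varphi_i(h,h_i)=0,\qquad\varphi_i(h,v_i)\le D_i(h)\cdot(h_i-v_i). \tag{4}$$

By (2), $\varphi_i(h,\cdot)$ varies by at most $2$. Therefore

$$\Phi(h,v)\le\Phi(h,0)+2r(\operatorname{supp}v),\qquad\Phi(h,0)\le2r(\operatorname{supp}h). \tag{5}$$

Finally, $\varphi_i(0,v_i)=-b_i(x_i+v_i)$, and $b_i$ is convex with $b_i(x_i)=0$. So

$$-|v|\kappa\le\Phi(0,v)\le0\quad\text{when }|v|\le1. \tag{6}$$

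*Step 1: Dilation.* Let $0<\tau\le\frac12$, $|h|\le\tau$, $|v|\le\tau$ and $S=\operatorname{supp}v$. We claim that

$$\langle D(h),v\rangle\le3\tau\kappa+2\tau^2\big[\Phi(h/\tau,0)+\Phi(-h/\tau,0)+4r(S)\big]. \tag{7}$$

The moves $w:=h_S$ and $w':=h_S+v/(2\tau)$ vanish off $S$, and $|w|,|w'|\le1$. By (4),

$$\frac1{2\tau}\langle D(h),v\rangle\le\Phi(h,w)-\Phi(h,w').$$

Convexity in the first argument, together with (5) and (6), yields

$$\begin{aligned}
\Phi(h,w)&\le(1-\tau)\Phi(0,w)+\tau\Phi(h/\tau,w)\le\tau[\Phi(h/\tau,0)+2r(S)],\\
-\Phi(h,w')&\le-(1+\tau)\Phi(0,w')+\tau\Phi(-h/\tau,w')\le\tfrac32\kappa+\tau[\Phi(-h/\tau,0)+2r(S)].
\end{aligned}$$

Adding these two lines proves (7).

*Step 2: Joint curvature.* For $|h|\le1$,

$$\Phi(h,0)\le3|h|\kappa+16\,q(h). \tag{8}$$

If $h=0$ or $|h|\ge\frac12$, this follows from (5). Otherwise, $\Phi(h,0)\le\langle D(h),h\rangle$ by (4). Apply (7) with $v=h$ and $\tau=|h|$, and use (5) to bound the bracket by $8r(\operatorname{supp}h)$.

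*Step 3: Elementary moves.* Put

$$\theta:=\tfrac1{360},\qquad m:=\lceil\log(e/\Delta)\rceil,\qquad a:=169\,m\Delta,\qquad\varepsilon:=9\theta\kappa+72a.$$

Let $A:=\{h:|h|\le\theta,\ q(h)\le a\}$. This set is symmetric and contains $0$. Take $h,v\in A$. If $|h|\le|v|$, then (7) with $\tau=|v|$, followed by (8), gives

$$\langle D(h),v\rangle\le3|v|\kappa+12|v||h|\kappa+64q(h)+8q(v)\le\varepsilon .$$

(The case $v=0$ is trivial.) If $|h|>|v|$, monotonicity reduces the matter to the previous case:

$$\langle D(h),v\rangle\le\langle D(h),h\rangle+\langle D(v),v\rangle+\langle D(v),-h\rangle\le3\varepsilon .$$

*Step 4: Convex combinations.* Let $v\in\operatorname{conv}A$. For $h\in A$, (4) and Step 3 give
$$\Phi(h,v)\le\langle D(h),h\rangle+\langle D(h),-v\rangle\le4\varepsilon.$$
By convexity, $\Phi(h,v)\le4\varepsilon$ for all $h\in\operatorname{conv}A$. For such $h$, convexity and (6) also give
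$$-\Phi(h,v)\le\Phi(-h,v)-2\Phi(0,v)\le4\varepsilon+2\theta\kappa\le5\varepsilon.$$
By (4) again,

$$\langle D(h),v-h\rangle\le5\varepsilon\quad\text{for all }h,v\in\operatorname{conv}A. \tag{9}$$

*Step 5: Splitting by size.* We claim that $u\in\operatorname{conv}A$ whenever $|u|\le\theta/4$ and $\sum_ir_i\|u_i\|_i^2\le9\Delta$.

Write $u=u^0+\dots+u^m$. For $k<m$, the piece $u^k$ keeps the blocks with $2^{-k-1}\theta/4<\|u_i\|_i\le2^{-k}\theta/4$, and $u^m$ keeps the rest. Then $\sum_k|u^k|\le\theta/2$ and $\sum_{k<m}q(u^k)\le36\Delta$. Since $2^{-m}\le\sqrt\Delta$,

$$\sum_{k=0}^m\sqrt{q(u^k)}\le6\sqrt{m\Delta}+2^{-m-1}\le\tfrac12\sqrt a .$$

So the numbers $\alpha_k:=|u^k|/\theta+\sqrt{q(u^k)/a}$ sum to at most $1$, and $u^k/\alpha_k\in A$ whenever $u^k\ne0$. This proves the claim.

*Step 6: Large moves.* Let $h=x'-x$ and $v=\pm(x''-x)$. Let $S$ be the set of players with $\max\{\|h_i\|_i,\|v_i\|_i\}>\theta/12$. Then $r(S)\le144\Delta/\theta^2$.

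Put $v^\circ:=v-v_S$ and $u:=h-h_S+v^\circ$. Step 5 applies to both $u$ and $u+v^\circ$, so (9) gives $\langle D(u),v^\circ\rangle\le5\varepsilon$. Since $h-u=h_S-v^\circ$, monotonicity and (2) give

$$\langle D(h)-D(u),v^\circ\rangle\le\langle D(h)-D(u),h_S\rangle\le2r(S).$$

Also $\langle D(h),v_S\rangle\le2r(S)$ by (2). Altogether,

$$\langle D(h),v\rangle\le5\varepsilon+4r(S)\le\frac\kappa8+360\cdot169\,m\Delta+\frac{576}{\theta^2}\,\Delta .$$

As $m\le2\log(e/\Delta)$ and $\log(e/\Delta)\ge1$, the theorem follows. $\square$

## 4. ENTROPIC REGULARIZATION METHODS

To use Theorem 1, a method must recover the private curvature that it is charged. We keep the coordinator of [7], but replace the quadratic regularization of strategies with an entropic regularization of densities. The ingredients are known. Playing the mean of exponential weights goes back to Cover [4]; see also [10]. Counting the latest cost twice is the optimistic prediction of [17], [20].

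Let $\mathcal P$ be the set of profiles $\pi=(\pi_i)$ of probability densities on the sets $X_i$ whose mean $\bar\pi=(\bar\pi_i)$ lies in $X$. For a profile $F=(F_i)$ of functions, write

$$F(y):=\sum_ir_iF_i(y_i),\qquad F[\pi]:=\sum_ir_i\int F_i\pi_i,\qquad\operatorname{Ent}(\pi):=\sum_ir_i\int\pi_i\log\pi_i .$$

Put $H^2(\pi,\mu):=\sum_ir_iH^2(\pi_i,\mu_i)$, so that $H$ is a metric on $\mathcal P$.

**Proposition 1.** (Regularized response) *Let $\rho>0$, and let each $F_i$ be continuous and convex. There is a profile $\mu=\mathcal R(F)\in\mathcal P$ of log-concave densities such that*

$$F[\pi]+\rho\operatorname{Ent}(\pi)\ge F[\mu]+\rho\operatorname{Ent}(\mu)+\rho H^2(\pi,\mu)\quad\text{for all }\pi\in\mathcal P. \tag{10}$$

*It has the form $\mu_i(y_i)\propto\exp\{-(F_i(y_i)+p_i\cdot y_i)/\rho\}$ for some prices $p=(p_i)$.*

**Proof.** Consider the finite convex function

$$p\mapsto\rho\sum_ir_i\log\int_{X_i}e^{-(F_i(y_i)+p_i\cdot y_i)/\rho}\,dy_i+\max_{y\in X}\langle p,y\rangle . \tag{11}$$

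Bounding the maximum below by $\langle p,z\rangle$, for a fixed $z\in X\cap\operatorname{int}Z$, shows that it is coercive. Let $p$ be a minimizer, and define $\mu$ as stated. The first term of (11) has gradient $-\bar\mu$ with respect to $\langle\cdot,\cdot\rangle$. Hence $\bar\mu$ lies in $X$ and maximizes $\langle p,\cdot\rangle$ there.

Consequently, $F[\pi]+\rho\operatorname{Ent}(\pi)$ exceeds its value at $\mu$ by

$$\rho\sum_ir_i\int\pi_i\log\frac{\pi_i}{\mu_i}+\langle p,\bar\mu-\bar\pi\rangle .$$

The last term is nonnegative, and relative entropy is at least $H^2$. $\square$

**Algorithm 1** (*Whole cost curves*)

**Initialization:** Choose a horizon $T\ge2$ and a parameter $\rho>0$. Put $\ell^0:=0$ and $t:=1$.

**Predict and coordinate:** Compute $\mu^t:=\mathcal R\big(\sum_{s<t}\ell^s+\ell^{t-1}\big)$.

**Play the mean:** Let $x^t:=\bar\mu^t\in X$.

**Record costs:** Player $i$ sets $\ell_i^t:=L_i(\cdot,x_{-i}^t)$.

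**Continue or stop:** If $t<T$, increase $t$ by one and repeat. Otherwise return $\hat x:=\frac1T\sum_{t=1}^Tx^t$. $\square$

**Algorithm 2** (*Finitely many probes*) Only the recording step differs.

**Record costs:** Let $\Sigma_i^t$ be the covariance matrix of $\mu_i^t$. The *probes* of player $i$ are $x_i^t$ and the points $x_i^t\pm\frac14(\Sigma_i^t)^{1/2}e_k$, $k=1,\dots,d_i$, where the $e_k$ are the coordinate vectors. They lie in $X_i$ by Lemma 2(a). He sets

$$\ell_i^t(y_i):=\max_{z\text{ a probe}}\big\{L_i(z,x_{-i}^t)+M_i(z,x_{-i}^t)\cdot(y_i-z)\big\}.\qquad\square$$

We add three **remarks**.

- Without coupling constraints, that is, when $X=Z$, the prices vanish and each player runs the method alone.
- Otherwise the coordinator finds the prices by minimizing (11). The gradient of its first term is minus the players' mean response to those prices.
- No player needs derivatives with respect to his rivals' strategies. With scalar strategies, Algorithm 2 uses three probes per player and round.

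## 5. CONVERGENCE

The two algorithms are analyzed together. Put $\omega:=1$ for Algorithm 1 and $\omega:=d$ for Algorithm 2.

In both cases $\ell_i^t$ is continuous and convex, and it varies by at most $1$. It lies below $L_i(\cdot,x_{-i}^t)$ and agrees with it at $x_i^t$. The function

$$\beta_i^t(y_i):=\ell_i^t(y_i)-L_i(x^t)-M_i(x^t)\cdot(y_i-x_i^t)$$

takes values in $[0,2]$. The gain from playing the mean is

$$J_t:=\ell^t[\mu^t]-\ell^t(x^t)=\beta^t[\mu^t]\ge0 .$$

For $t\ge0$ let $\nu^t:=\mathcal R(\sum_{s\le t}\ell^s)$. For $t\ge1$ define

$$P_t:=H^2(\nu^{t-1},\mu^t),\qquad Q_t:=H^2(\mu^t,\nu^t),\qquad E_t:=(\ell^t-\ell^{t-1})[\mu^t]-(\ell^t-\ell^{t-1})[\nu^t].$$

The next lemma is the optimistic regret bound of [17], [20], with the terms $J_t$ retained.

**Lemma 3.** (Regret) *For every $y\in X$,*

$$\sum_{t=1}^TL(x^t,y)\le1+\rho d\log T+\sum_{t=1}^T\big[E_t-J_t-\rho(P_t+Q_t)\big].$$

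**Proof.** Let $\Psi_t(\pi):=\sum_{s\le t}\ell^s[\pi]+\rho\operatorname{Ent}(\pi)$. Two applications of (10) give

$$\begin{aligned}
\Psi_{t-1}(\mu^t)&\ge\Psi_{t-1}(\nu^{t-1})+\rho P_t,\\
\Psi_{t-1}(\nu^t)+\ell^{t-1}[\nu^t]&\ge\Psi_{t-1}(\mu^t)+\ell^{t-1}[\mu^t]+\rho Q_t .
\end{aligned}$$

Adding them and rearranging, we obtain

$$\ell^t(x^t)\le\Psi_t(\nu^t)-\Psi_{t-1}(\nu^{t-1})+E_t-J_t-\rho(P_t+Q_t). \tag{12}$$

Let $\pi_i$ be the density of $(1-1/T)y_i+Y_i/T$, where $Y_i$ has density $\nu_i^0$. Then $\pi\in\mathcal P$ and $\operatorname{Ent}(\pi)\le\operatorname{Ent}(\nu^0)+d\log T$. By convexity, $\ell^t[\pi]\le\ell^t(y)+1/T$. Hence

$$\Psi_T(\nu^T)-\Psi_0(\nu^0)\le\Psi_T(\pi)-\Psi_0(\nu^0)\le\sum_{t=1}^T\ell^t(y)+1+\rho d\log T .$$

Now sum (12) over $t$ and use $L(x^t,y)\le\ell^t(x^t)-\ell^t(y)$. $\square$

The prediction error $E_t$ is ordinarily bounded by a smoothness assumption. Theorem 1 takes its place.

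**Lemma 4.** (Prediction error) *Let the game be convex-concave. Let $\rho=C_1\omega\log T$, where $C_1:=14400\,C_0+200$. For $2\le t\le T$, and with $R_t:=Q_{t-1}+P_t+Q_t$,*

$$E_t\le\tfrac12(J_{t-1}+J_t)+\tfrac\rho2R_t+C_0/T .$$

**Proof.** The triangle inequality along $\mu^{t-1},\nu^{t-1},\mu^t,\nu^t$ gives
$$H^2(\mu^{t-1},\mu^t)\le2(Q_{t-1}+P_t),\qquad H^2(\mu^{t-1},\nu^t)\le3R_t.$$
Separating the affine parts of $\ell^t$ and $\ell^{t-1}$, we have

$$E_t=\langle M(x^{t-1})-M(x^t),\,\bar\nu^t-x^t\rangle+\big(\beta^t[\mu^t]-\beta^t[\nu^t]\big)+\big(\beta^{t-1}[\nu^t]-\beta^{t-1}[\mu^t]\big).$$

By Lemma 2(c), the second term is at most $J_t/4+10R_t$. For the third, compare each of $\nu^t$ and $\mu^t$ with $\mu^{t-1}$. The same lemma then bounds it by $J_{t-1}/2+50R_t$.

For the first term, apply Theorem 1 with $x=x^t$, $x'=x^{t-1}$ and $x''=\bar\nu^t$. With $\Sigma_i^t$ the covariance matrix of $\mu_i^t$, use the norms

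$$\|u\|_i:=4\|(\Sigma_i^t)^{-1/2}u\|_2\ \text{ for Algorithm 1},\qquad\|u\|_i:=4\|(\Sigma_i^t)^{-1/2}u\|_1\ \text{ for Algorithm 2}.$$

Both are admissible by Lemma 2(a). In the first case $b_i=\beta_i^t$. In the second, the convex function $b_i$ attains its maximum over the unit ball around $x_i^t$ at a vertex. That vertex is a probe, so $b_i=\beta_i^t$ there. In either case Lemma 2(a), applied to $\beta_i^t$, gives $\kappa\le2J_t$. Lemma 2(b) gives

$$\Delta\le3600\,\omega\,[H^2(\mu^t,\mu^{t-1})+Q_t]\le7200\,\omega R_t .$$

Since $z\log(e/z)\le1$ for $z=T\Delta$, we also have $\Delta\log(e/\Delta)\le\Delta\log T+1/T$. So the first term is at most
$$J_t/4+7200\,C_0\,\omega R_t\log T+C_0/T.$$
Add the three bounds and use $60\le100\log T$. $\square$

**Theorem 2.** (Rate of convergence) *Let the game be convex-concave on $Z$ and satisfy (2), with strategies of dimension at most $d$. Let $T\ge2$ and $\rho=C_1\omega\log T$. Then the output $\hat x$ lies in $X$, and*

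$$W(\hat x)\le V(\hat x)\le C\,\frac{d\log^2T}{T}\quad\text{for Algorithm 1},$$

$$W(\hat x)\le V(\hat x)\le C\,\frac{d^2\log^2T}{T}\quad\text{for Algorithm 2},$$

*where $C$ is an absolute constant.*

**Proof.** We have $E_1\le1$ and $\sum_{t=2}^TR_t\le2\sum_{t=1}^T(P_t+Q_t)$. By Lemma 4, the last sum in Lemma 3 is therefore at most $1+C_0$. Convexity of $L(\cdot,y)$ now gives, for every $y\in X$,

$$T\,L(\hat x,y)\le\sum_{t=1}^TL(x^t,y)\le2+C_0+C_1\,\omega d\log^2T .$$

Lemma 1 supplies $W\le V$. $\square$

## 6. EXAMPLES AND LOWER BOUNDS

**Example 1:** (*Zero-sum networks*) Let $L_i(x)=\sum_{j\ne i}f_{ij}(x_i,x_j)$, where $f_{ij}(x_i,x_j)=-f_{ji}(x_j,x_i)$ and each $f_{ij}$ is convex in its first argument. With equal weights, $L(x,y)$ is a positive multiple of $\sum_{i\ne j}f_{ji}(x_j,y_i)$. So the game is convex-concave, and Theorem 2 applies whenever (2) holds.

Condition (2) does not bound the usual interaction constants. Take a star with hub $0$, leaves $1,\dots,n$ and strategies in $[-1,1]$. Let $c$ be the projection onto $[-1/n,1/n]$, and put

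$$f_{0j}(x_0,x_j)=\tfrac12\big[x_0\,c(x_j)-|x_j-c(x_j)|\big].$$

This is affine in $x_0$ and concave in $x_j$, and (2) holds. Moving every leaf from $0$ to $1/n$ is a step of Euclidean length $n^{-1/2}$. Yet it changes the slope of the hub's whole cost curve by $\frac12$. $\square$

**Example 2:** (*Oligopoly with shared constraints*) Let $L_i(x)=c_i(x_i)-x_i\,p(\sum_jx_j)$, with outputs in compact intervals of $[0,\infty)$. Suppose that $c_i$ and $p$ are convex and Lipschitz, and that the revenue $Qp(Q)$ is concave. With equal weights the game is convex-concave; compare [5], [11]. After normalization, Algorithm 2 has rate $\log^2T/T$, whatever the number of firms, the kinks in their costs, or their convex joint constraints. $\square$

For the lower bounds, take $n$ equally weighted scalar players and $X=Z=[-1,1]^n$. Condition (2) then reads $|M_i|\le\frac12$. A *$T$-round method* announces $x^1,\dots,x^T\in X$ adaptively. After announcing $x^t$ it learns all the curves $L_i(\cdot,x_{-i}^t)$. It finally returns a profile $x^{T+1}\in X$. The games below are differentiable, so the curves also reveal the marginal costs, and both algorithms are methods of this kind.

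The first bound adapts the chain construction for bilinear saddle problems [16] to the cube, using the vertex argument of [2].

**Proposition 2.** (The order $1/T$ cannot be beaten) *Let $T\ge1$ and $n=4(T+1)^2$. For every deterministic $T$-round method there is a convex-concave game satisfying (2) with*

$$V(x^{T+1})=W(x^{T+1})\ge\frac1{8(T+1)} .$$

**Proof.** Let $N=T+1$, and divide the players into groups $I_1,\dots,I_N$ of size $4N$. For $s\in[-1,1]^n$ put $\xi_k(x):=\frac1{4N}\sum_{i\in I_k}s_ix_i$, with $\xi_0:=1$ and $\xi_{N+1}:=0$. Give player $i\in I_k$ the cost

$$L_i(x):=\tfrac14s_ix_i\,[\xi_{k+1}(x)-\xi_{k-1}(x)].$$

Then (2) holds, and telescoping gives

$$4N\,L(x,y)=-\xi_1(x)-\sum_{k=1}^N\xi_k(y)\,[\xi_{k+1}(x)-\xi_{k-1}(x)].$$

This is affine in each of $x$ and $y$. Lemma 1, applied to the costs $L_i$ and to $-L_i$, shows that $V=W$.

We choose $s$ as the method runs. Once $x^t$ is known, for $t\le N$, let $(s_i)_{i\in I_t}$ be a vertex of the polytope cut from $[-1,1]^{I_t}$ by the equations $\xi_t(x^1)=\dots=\xi_t(x^t)=0$. At least $4N-t\ge3N$ of its entries are $\pm1$.

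In the resulting game, $\xi_k(x^t)=0$ for all $k\ge t$. So at $x^t$ the curves of the groups $k>t$ vanish, and the other curves depend only on entries of $s$ already chosen. The answers given to the method are therefore consistent with the final game.

At $x=x^N$ we have $\xi_N(x)=\xi_{N+1}(x)=0$. Summing separately over odd and even $k$ gives
$$\sum_{k=1}^N|\xi_{k+1}(x)-\xi_{k-1}(x)|\ge1+|\xi_1(x)|.$$
The numbers $\xi_k(y)$ can be chosen freely in $[-\frac34,\frac34]$. Hence
$$4N\,V(x)\ge\tfrac34(1+|\xi_1(x)|)-\xi_1(x)\ge\tfrac12.\qquad\square$$

The second bound transfers Nemirovski's random construction [14], smoothed locally as in [9], to games.

**Proposition 3.** (Monotone games are slower) *Let $T\ge1$. There is $n=O(T^3\log(T+1))$ with the following property. For every $T$-round method, randomized or not, there is a monotone game satisfying (2) in which, with probability at least $\frac12$,*

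$$\min\{V(x^{T+1}),\,W(x^{T+1})\}\ge\frac1{28\sqrt{T+1}} .$$

**Proof.** Let $N=T+1$. Let $\lambda$ be the expected absolute value of the average of $N$ independent random signs. Comparing second and fourth moments gives $1\ge\lambda\ge(3N)^{-1/2}$. Put
$$\gamma:=\frac{\lambda}{32N},\qquad n:=\lceil8\gamma^{-2}\log(8N^2)\rceil.$$
Draw $s^1,\dots,s^N$ independently and uniformly from $\{-1,1\}^n$, and define

$$\psi_t(x):=\mathbb E_u\max_{k\le t}\{\langle s^k,x\rangle-4k\gamma+u_k\},$$

where $u$ is uniform on $[0,\gamma]^N$. Give every player the convex cost $L_i:=\frac n2\psi_N$. Then $M(x)=\frac12\sum_kw_k(x)s^k$, where $w_k(x)$ is the probability that index $k$ attains the maximum. The game is monotone and satisfies (2).

A unilateral move changes each $\langle s^k,x\rangle$ by at most $2/n$. Shifting $u$ by such a vector changes its law by at most $2N/(n\gamma)$ in total variation. So $M_i$ varies by at most $2N/(n\gamma)$ along a cost curve, and
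$$L(x,y)\ge\langle M(x),x-y\rangle-\frac{4N}{n\gamma}.$$
Monotonicity and $n\ge4/\gamma^2$ now give

$$V\ge W-\lambda/32. \tag{13}$$

Consider an auxiliary run in which round $t$ is answered with $\psi_t$ in place of $\psi_N$. In that run, $x^t$ is independent of $s^t,\dots,s^N$. Define, coordinatewise,

$$y:=-\tfrac12\operatorname{sign}(s^1+\dots+s^N)+\tfrac\lambda4s^N\in X .$$

The mean of $\langle s^k,y\rangle$ is $-\lambda/2$ for $k<N$ and $-\lambda/4$ for $k=N$. By Hoeffding's inequality, with probability at least $1-4N^2e^{-n\gamma^2/8}\ge\frac12$, both of the following hold:

- $|\langle s^k,x^t\rangle|\le\gamma/2$ whenever $t\le k\le N$;
- each $\langle s^k,y\rangle$ is within $\gamma/2$ of its mean.

Suppose they do. At any unilateral deviation $z$ from $x^t$ we have $|\langle s^k,z\rangle|\le\gamma$ for $k\ge t$. There index $t$ beats every later index, whatever $u$ is, so $\psi_N(z)=\psi_t(z)$. The auxiliary run thus coincides with the true one.

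At $y$, index $N$ has value at least $-3\lambda/8-\gamma/2$, and every other index has value at most $-\lambda/2$. Hence $M(y)=s^N/2$, and

$$W(x^N)\ge\tfrac12\langle s^N,x^N-y\rangle\ge\tfrac12(\lambda/4-\gamma)\ge3\lambda/32 .$$

By (13), $V(x^N)\ge\lambda/16\ge1/(28\sqrt N)$. Averaging over the signs yields one fixed game for which these bounds hold with probability at least $\frac12$. $\square$

For monotone games with scalar strategies satisfying (2), first-order methods attain $W=O(T^{-1/2})$ uniformly in $n$ [15]. So, measured by $W$ and uniformly in the number of scalar players, the optimal deterministic rate is of order $T^{-1/2}$ for monotone games. For convex-concave games it lies between $1/T$ and $\log^2T/T$, and the same holds for $V$. We do not know whether the logarithms can be removed, or what the best dependence on $d$ is.
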